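# A SOLVABLE TRACKING MODEL WHOSE MODELING ERROR HAS A POLE, AND ITS IMPLICATION FOR CHANGE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compute the long-run modeling error of an exact nonlinear filter in one tracking problem. A target takes exponential steps of rate $b$ and leaves a streak in a white-noise image, while the filter assumes rate $a$. Let $u=2(b-a)$. For $|u|<1$, the expected Kullback–Leibler divergence between the correct and incorrect posteriors increases with time to $2\sum_{k\ge1}\zeta(2k+1)u^{2k}$. At $|u|=1$, the divergence grows like $\sqrt t$ and the rescaled position error has an arcsine limit. For $|u|>1$, both grow linearly at explicit rates. The critical model error per time step tends to zero as the steps become short. For a change present from the first step, the limiting mean error of Vaswani's slow-change statistic has a double pole at $|u|=1$. The model is not mixing, so these results limit extensions of her error bounds without contradicting them.

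## 1. INTRODUCTION

A particle filter (PF) with an incorrect transition kernel makes two errors. The modeling error separates the correct filter from the incorrect one, and the PF error separates the incorrect filter from its particle approximation. Under a mixing assumption, Vaswani [1] bounded both in terms of a model error per time step, $D_Q$. Her one-step modeling term is linear in $D_Q$. Her PF term is a multiple of $1/(A-D_Q)$, where $A$ is a predicted likelihood, so it has a pole and increasing derivatives of all orders. She applied these bounds to ELL, a statistic for detecting slow changes, and argued from their shape that the filter's kernel should be moved towards the changed kernel.

Upper bounds do not show whether the actual error ever has this shape. We construct a model in which it does, and in which the error can be computed exactly. The correct filter tracks the target with an error that is tight in time. The pole appears already in the modeling error, so adding particles cannot remove it, and for ELL it has order two. We also determine the error at the pole and beyond it. The model is not mixing, and we prove nothing about finite particle numbers.

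**Related Work:** The bounds of [1] rest on Le Gland and Oudjane [2]. Recent upper bounds on modeling error assume contracting kernels [3] or likelihoods that confine the filter [4]. In our model, noise far from the target can imitate it.

Tracking a random walk in noisy images is a directed polymer problem, as explained by Kim and Lamacraft [5]. McCulloch and Nahum [6] use renormalization and simulation to study loss of track in two and three dimensions, under an incorrect sensor strength or diffusion constant. Gerbino, Giachetti, Le Doussal and De Luca [7] study one-dimensional Bayesian tracking through the log-gamma polymer and the stochastic heat equation. We claim no priority for the behavior of the correct filter. Our contribution is the rigorous and exact analysis of an incorrect drift, which to our knowledge is new.

An incorrect drift acts like a force on the end of a pinned polymer. An inverse-square divergence for such a force was predicted by Lubensky and Nelson [8], and bulk disorder is discussed, non-rigorously, in [9]. Our limiting posterior is the normalized change-point likelihood process of Ibragimov and Has'minskii [10], whose logarithmic moments were studied by Novikov and Kordzakhia [11]. The proofs use the O'Connell–Yor polymer [13, 14].

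**System Model:** Let $X_0=0$ and $X_t=X_{t-1}+n_t$, where the $n_t$ are i.i.d. exponential with rate $b>0$. Call this kernel $Q^b$. The observation at time $t$ is a one-dimensional long-exposure frame,
$$Y_t(x)=\int_0^x 1\{X_{t-1}<y\le X_t\}\,dy+B_t(x),\qquad x\in\mathbb R .$$
The $B_t$ are independent two-sided standard Brownian motions, independent of $X$. This is a hidden Markov model with state $(X_{t-1},X_t)$.

**Filtering Algorithm:** We take likelihoods relative to pure noise. By the Cameron–Martin formula, the filter that assumes rate $a>0$ has unnormalized kernel
$$R_t^a(x,x')=a\exp\{Y_t(x')-Y_t(x)-(a+\tfrac12)(x'-x)\}\,1\{x<x'\}.$$
Put $Z_0^a=\delta_0$, $Z_t^a=Z_{t-1}^aR_t^a$ and $\pi_t^{b,a}=Z_t^a/|Z_t^a|$, where $|\cdot|$ denotes total mass. The correct posterior is $\pi_t=\pi_t^{b,b}$. Multiplying the kernels gives
$$Z_t^a(x)=(a/b)^t e^{(b-a)x}Z_t^b(x).\tag{1}$$

**Notation:** A measure and its density share a symbol, $(\mu,\phi)=\int\phi\,d\mu$, and $\|\cdot\|$ is the total variation norm. We write $\gamma_\kappa$ for a Gamma variable of shape $\kappa$ and rate one, and $\Psi$ for the digamma function. "W.h.p." means with probability tending to one as $t\to\infty$. Constants $c,C>0$ do not depend on $t$. Throughout,
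$$\theta=b-a,\quad u=2\theta,\quad s=a+\tfrac12,\quad v=\Psi'(s)-\frac1b,\quad \chi(\kappa)=\Psi(b)+\frac{\kappa-b}{b}.$$
The line $\chi$ is the chord of the strictly concave function $\Psi$ through $b$ and $b+1$. Hence $\chi(s)-\Psi(s)$ has the sign of $|u|-1$, and $v$ has the sign of $u$ when $|u|\ge1$.

**Organization of the Paper:** Section 2 gives the known results that we need and then our main theorem. Section 3 applies it to change detection, and Section 4 concludes. The proofs are in Section 5.

## 2. EVALUATING THE MODELING ERROR

**Definition 1** *The* **divergence error** *and* **position error** *are*
$$K_t=D(\pi_t\,\|\,\pi_t^{b,a}),\qquad M_t=(\pi_t^{b,a},x)-(\pi_t,x),$$
*where $D$ is the Kullback–Leibler divergence.*

By (1),
$$K_t=\log(\pi_t,e^{\theta x})-\theta(\pi_t,x).\tag{2}$$

**Definition 2** *The* **noise kernel** *$R_t^\circ$ is $R_t^a$ with $B_t$ in place of $Y_t$. We put $Z_t^\circ=\delta_0R_1^\circ\cdots R_t^\circ$.*

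Below, $W$ is a two-sided standard Brownian motion independent of the model.

**Theorem 1** *(Dufresne [12]): For $\kappa>0$, the integral $\int_0^\infty e^{W(z)-\kappa z/2}dz$ has the law of $2/\gamma_\kappa$.*

**Theorem 2** *(a) (O'Connell and Yor [13]): For $\kappa>0$, let $f_0(x)=e^{W(x)+(\kappa-s)x}$ and $f_k=f_{k-1}R_k^\circ$. Then $f_k/f_k(0)$ has the law of $f_0$, and the variables $G_k=af_{k-1}(0)/f_k(0)$ are i.i.d. copies of $\gamma_\kappa$.*

*(b) (Moriarty and O'Connell [14], after Brownian scaling): For $y>0$, in probability,*
$$t^{-1}\log Z_t^\circ(ty)\to\log a-sy+\inf_{\kappa>0}\{\kappa y-\Psi(\kappa)\}.$$

### 2.1. The Error as a Function of the Distance between $Q^b$ and $Q^a$

**Definition 3** *The* **model error per time step** *is $d=\sup_x\|Q^b(x,\cdot)-Q^a(x,\cdot)\|$.*

This is the distance of [1] without its likelihood weight. The two step densities overlap in mass at least $\min(a,b)/\max(a,b)$, so
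$$d\le |u|/\max(a,b).\tag{3}$$
For $|u|<1$ define
$$F(u)=2\Psi(1)-\Psi(1-u)-\Psi(1+u)=2\sum_{k\ge1}\zeta(2k+1)u^{2k}.$$
Our main result follows. Its proof is in the Appendix.

**Theorem 3** *In the model above, let $a,b>0$ and $t\to\infty$.*

*(i) If $|u|<1$, then $EK_t$ is nondecreasing in $t$, and*
$$EK_t\to F(u),\qquad EM_t\to2F'(u).$$

*(ii) If $|u|=1$, then, in distribution,*
$$\left(\frac{K_t}{\sqrt{|v|t}},\ \frac{M_t}{vt}\right)\to\left(\max_{[0,1]}W,\ \operatorname*{arg\,max}_{[0,1]}W\right).$$
*The two marginals are half-normal and arcsine.*

*(iii) If $|u|>1$, then $K_t/t\to\chi(s)-\Psi(s)>0$ and $M_t/t\to v\ne0$ in probability.*

*In cases (ii) and (iii), $\|\pi_t-\pi_t^{b,a}\|\to2$ in probability.*

Thus $F$ is the smallest possible time-uniform bound on $EK_t$. All its derivatives increase on $[0,1)$, and $F(u)\sim(1-|u|)^{-1}$ as $|u|\to1$. For small $u$, Pinsker's inequality gives $E\|\pi_t-\pi_t^{b,a}\|\le\sqrt{2F(u)}=O(|u|)$, which agrees in form with the linear term of [1]. By (3), however, the two posteriors become asymptotically singular at a model error $d\le1/a$. This is arbitrarily small when the steps are short.

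The exact formulas depend on our model. Unbounded growth of the error is more general.

**Proposition 1** *Let $X$ be a random walk on $\mathbb Z^m$ from $0$ with a finitely supported step law $q^b$. Let the filter use $q^a(n)\propto e^{\theta\cdot n}q^b(n)$, for any $\theta\in\mathbb R^m$. At each time, observe conditionally independent pixels at the reachable sites, with density $\psi_1$ at $X_t$ and $\psi_0$ elsewhere. If $J=D(\psi_1\|\psi_0)+D(\psi_0\|\psi_1)<\infty$, then*
$$EK_t\ge t\,[D(q^b\|q^a)-J].$$

## 3. THE CHANGE DETECTION PROBLEM

We return to the streak model. Suppose that the unchanged system has rate $\lambda$, and that the rate is $b$ from the first step on. The unchanged prior $p_t^0$ is the Gamma density with shape $t$ and rate $\lambda$. The expected log likelihood (ELL) and observation likelihood (OL) statistics of [1], computed with rate $a$, are
$$ELL_t^{b,a}=(\pi_t^{b,a},-\log p_t^0),\qquad OL_t^{b,a}=-\log\frac{|Z_t^a|}{|Z_{t-1}^a|}.$$
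Let $e_t=ELL_t^{b,a}-ELL_t^{b,b}$ and $I(y)=\lambda y-1-\log(\lambda y)$.

**Corollary 3** *(i) If $|u|<1$, then $Ee_t\to2(\lambda-b)F'(u)$. In particular, for the unchanged filter $a=\lambda$,*
$$Ee_t\to-uF'(u)=-\sum_{k\ge1}4k\,\zeta(2k+1)\,u^{2k}.\tag{4}$$

*(ii) In probability, $ELL_t^{b,a}/t$ tends to $I(1/b)$ if $|u|<1$, and to $I(\Psi'(s))$ if $|u|>1$.*

*(iii) For every $u$, $t^{-1}\sum_{k\le t}OL_k^{b,a}\to\min\{\chi(s),\Psi(s)\}-\log a$ in probability.*

The magnitude of (4) has increasing derivatives of all orders in $|u|$, as the bound of [1] does in $D_Q$. It is asymptotic to $(1-|u|)^{-2}$. A time-uniform bound on the mean ELL error that covers the whole range $|u|<1$ must therefore diverge faster than a simple pole.

Take $a=\lambda$. Once $|b-\lambda|>1/2$, neither limit in (ii) and (iii) depends on $b$. For large $\lambda$, the expansion $\Psi'(\lambda+\frac12)=\lambda^{-1}-\lambda^{-3}/12+O(\lambda^{-5})$ shows what happens at the threshold. The growth rate of ELL falls from about $1/(8\lambda^2)$ just below it to about $1/(288\lambda^4)$ above it. A slightly larger change thus produces a much smaller ELL.

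### 3.1. How Much Retuning the Kernel Can Gain

It is suggested in [1] that the filter use a kernel closer to the changed one. Theorem 3 evaluates this remedy exactly within the family $Q^a$. Set $F=\infty$ outside $(-1,1)$. The long-run values of $EK_t$ under the two hypotheses add up to
$$F(2(\lambda-a))+F(2(b-a)).$$
For $a=\lambda$, this is finite exactly when $|b-\lambda|<1/2$. It is finite for some $a$ exactly when $|b-\lambda|<1$. Retuning therefore doubles the range of changes for which both errors stay bounded, and cannot do more.

In that range, evenness and strict convexity of $F$ make $a=(\lambda+b)/2$ the unique best choice. The resulting sum is $2F(b-\lambda)$, which by the power series is at most half the sum for $a=\lambda$. We make no claim about kernels outside this family, such as mixtures.

## 4. CONCLUSION

For a random walk observed through noisy streak images, we have found the long-run modeling error for every incorrect step rate. Below a threshold, the mean divergence and ELL errors are explicit power series, with poles of order one and two. At the threshold, the position error follows an arcsine law. Above it, the filter leaves the target at a constant speed. The additional error caused by finitely many particles near the threshold remains open.

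## 5. APPENDIX

We compare the correct filter with a stationary solution of the same recursion. Put
$$w_0(x)=e^{W(x)-|x|/2},\qquad w_t=w_{t-1}R_t^b,\qquad \hat w_t(z)=\frac{w_t(X_t+z)}{w_t(X_t)} .$$
The innovations $\iota_t=(n_t,\ B_t(X_{t-1}+\cdot)-B_t(X_{t-1}))$ are i.i.d. and independent of $w_0$. Both $\hat w_t$ and $w_t(X_t)/w_{t-1}(X_{t-1})$ are fixed functions of $(\hat w_{t-1},\iota_t)$.

**Lemma 1** *Each $\hat w_t$ has the law of $w_0$. Also, $\log w_1(X_1)$ is integrable with mean $\log b-\chi(b+\frac12)$.*

**Proof:** It suffices to treat $t=1$. We adapt the time reversal argument of [13] to include the streak. Write $n=n_1$ and
$$U(x)=\log w_0(x)-Y_1(x)+(b+\tfrac12)x,\qquad V=2\log w_0-U .$$
Given $n$, these are independent Brownian motions of variance $2$ per unit length, with the following drifts.

| | $x<0$ | $0<x<n$ | $x>n$ |
|---|---|---|---|
| $U$ | $b+1$ | $b-1$ | $b$ |
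| $V$ | $-b$ | $-b$ | $-b-1$ |

Define $g$ by
$$e^{-g(x)}=\frac{w_1(x)}{bw_0(x)}=\int_{-\infty}^xe^{U(y)-U(x)}dy,$$
and let $\tilde U=U-2g$. Then
$$dg=dU-e^gdx,\qquad d\tilde U=e^gdx-dg,\qquad \log w_1=\log b+\tfrac12(V+\tilde U).\tag{5}$$

Call a solution of the first equation a *$\kappa$-diffusion* if its driving Brownian motion has variance $2$ and drift $\kappa$, and is independent of the initial value. The equation is linear in $e^{-g}$, and its solution does not explode. By the Girsanov and Itô formulas, its density on $[0,n]$ relative to variance-2 Wiener measure is
$$D_\kappa(g)=\exp\Big\{\tfrac12[\kappa g-e^g]_0^n-\int_0^nh_\kappa(g)\,dx\Big\},\qquad h_\kappa(g)=\frac{(\kappa-e^g)^2}{4}-\frac{e^g}{2}.$$
Let $p_\kappa(y)=e^{\kappa y-e^y}/\Gamma(\kappa)$, the density of $\log\gamma_\kappa$. Wiener measure with a Lebesgue-distributed starting point is invariant under time reversal, and so is $p_\kappa(g(0))D_\kappa(g)$. Hence, for $\kappa>0$, the $\kappa$-diffusion started from $p_\kappa$ is stationary and reversible. By Theorem 1, $g$ on $(-\infty,0]$ is such a process with $\kappa=b+1$.

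Put $\hat g(r)=g(n-r)$. Using $h_{b-1}+b=h_{b+1}+e^g$ and collecting boundary terms gives
$$be^{-bn}\,p_{b+1}(g(0))\,D_{b-1}(g)=p_b(\hat g(0))\,D_{b+1}(\hat g)\;e^{\hat g(n)}\exp\Big\{-\int_0^ne^{\hat g}dr\Big\}.$$
The left side is the joint density of $n$ and $g|_{[0,n]}$. The right side is the joint density of the lifetime and path of a $(b+1)$-diffusion started from $p_b$ and killed at rate $e^{\hat g}$. Given this piece, $\hat g$ continues after time $n$ as a $(b+1)$-diffusion, by reversibility on $(-\infty,0]$. So $\hat g$ on $[0,\infty)$ is a $(b+1)$-diffusion started from $p_b$.

By (5), $\tilde U(n)-\tilde U(n-r)=\hat g(r)-\hat g(0)+\int_0^re^{\hat g}$. This is the driving motion of $\hat g$. It has drift $b+1$ and is independent of $g(n)$.

Since $g(n)$ has density $p_b$, the process $g(n+\cdot)$ is a stationary $b$-diffusion. Reversing it on any finite interval shows in the same way that $\tilde U(n+\cdot)-\tilde U(n)$ is a variance-2 Brownian motion of drift $b$. This process is a function of $g(n)$ and the increments of $U$ after $n$. It is therefore independent of the increments of $\tilde U$ before $n$.

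Finally, $V(n+\cdot)-V(n)$ is independent of $(n,U)$. By (5), $\log\hat w_1$ is a two-sided Brownian motion of unit variance, with drift $1/2$ on the left and $-1/2$ on the right. Moreover,
$$E\log w_1(n)=\log b+E\log w_0(n)-Eg(n)=\log b-\tfrac1{2b}-\Psi(b).\qquad\square$$

Let $\tilde\pi_t=w_t/|w_t|$, $L_t=|w_t|/|Z_t^b|$ and $C_0=e^{g(0)}$. Let $\mu_t,\tilde\mu_t,\nu_t$ be $\pi_t,\tilde\pi_t,\pi_t^{b,a}$ expressed in the coordinate $z=x-X_t$.

**Lemma 2** *For $t\ge1$ we have $Z_t^b\le C_0w_t$ and $\mu_t\le C_*\tilde\mu_t$, where $C_*=C_0\sup_kL_k$ has a finite moment of some positive order. Almost surely, $L_t$ has a positive finite limit. In the weak topology, $\mu_t$ converges in distribution to $w_0/|w_0|$.*

**Proof:** For $y<0<x$ we have $R_1^b(y,x)=R_1^b(y,0)R_1^b(0,x)/b$. Integrating against $w_0(y)$ gives
$$w_1(x)\ge \frac{w_1(0)}bZ_1^b(x)=\frac{Z_1^b(x)}{C_0}.\tag{6}$$
Applying the later kernels proves both inequalities, and also $L_t\ge1/C_0$.

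Let $P_\mu$ be the law of a frame whose streak starts at a point with law $\mu$. Its density relative to pure noise is $|\mu R^b|>0$. Given $(w_0,Y_{1:t})$, the next frame has law $P_{\pi_t}$, and
$$L_{t+1}/L_t=(dP_{\tilde\pi_t}/dP_{\pi_t})(Y_{t+1}).$$
Thus $L_t/L_0$ is a positive martingale of mean one. It converges, and its supremum exceeds $r$ with probability at most $1/r$. Theorem 1 and Hölder's inequality now give the moment of $C_*$.

For the last claim we use the known principle that merging of predictions implies merging of observable filters [15]. The limit of $L_t$ is positive, so $L_{t+1}/L_t\to1$ almost surely. Scheffé's lemma and translation invariance give
$$E\|P_{\mu_t}-P_{\tilde\mu_t}\|=E|L_{t+1}/L_t-1|\to0 .$$
The pairs $(\mu_t,\tilde\mu_t)$ are tight, because $\tilde\mu_t$ has the law of $w_0/|w_0|$ and $\mu_t\le C_*\tilde\mu_t$. The map $\mu\mapsto P_\mu$ is weakly continuous, and total variation is weakly lower semicontinuous. So every subsequential limit $(\mu,\tilde\mu)$ satisfies $P_\mu=P_{\tilde\mu}$ almost surely.

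The mean frame under $P_\mu$ has derivative $e^{-bx}\int_{y<x}e^{by}\mu(dy)$ almost everywhere, and this determines $\mu$. Hence $\mu=\tilde\mu$. $\square$

**Proof of Theorem 3(i):** Fix $\eta\in(|\theta|,\frac12)$. Put $\delta=\eta-|\theta|$ and $H_t=(\mu_t,e^{\eta|z|})$. Lemmas 1 and 2 and Theorem 1 give $\sup_tEH_t^\rho<\infty$ for some $\rho>0$. Since $1/(\mu_t,e^{\theta z})\le(\mu_t,e^{-\theta z})\le H_t$,
$$|\log(\mu_t,e^{\theta z})|\le\log H_t,\qquad(\nu_t,e^{\delta|z|})\le H_t^2.\tag{7}$$
By Jensen's inequality, $K_t$ and $|M_t|$ are at most $C\log H_t$. They are therefore uniformly integrable.

Tightness of $H_t$ allows us to truncate the functions $z$, $e^{\theta z}$ and $ze^{\theta z}$. By Lemma 2, their $\mu_t$-integrals converge jointly in distribution to their integrals under $\mu=w_0/|w_0|$. Symmetry gives $E(\mu,z)=0$.

By Theorem 1, with independent Gamma variables,
$$\int e^{\theta z}w_0(z)\,dz\overset{d}{=}\frac2{\gamma_{1-u}}+\frac2{\gamma_{1+u}}=\frac{2(\gamma_{1-u}+\gamma_{1+u})}{\gamma_{1-u}\gamma_{1+u}} .$$
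Its expected logarithm is $\log2+\Psi(2)-\Psi(1-u)-\Psi(1+u)$ (compare [11]). Subtracting the value at $u=0$ gives $EK_t\to F(u)$. The logarithm is convex in $\theta$, so we may differentiate under the expectation. This gives $EM_t\to\frac{d}{d\theta}F(2\theta)=2F'(u)$.

Finally, (2) gives $EK_t=E\log E[e^{\theta X_t}\mid Y_{1:t}]-\theta t/b$. By Jensen's inequality, conditioning also on $X_1$ cannot increase this expression. It turns the expression into $EK_{t-1}$, which proves monotonicity. $\square$

**Lemma 3** *For all $a,b>0$, in probability,*
$$t^{-1}\log|Z_t^a|\to\log a+\Lambda(a),\qquad\Lambda(a)=-\min\{\chi(s),\Psi(s)\}.\tag{8}$$
*Let $S$ be $\{1/b\}$ if $|u|<1$, $\{\Psi'(s)\}$ if $|u|>1$, and the closed interval between these points if $|u|=1$. For each $\epsilon>0$ there is $c>0$ such that, w.h.p.,*
$$\big(\pi_t^{b,a},\ (1+x)\,1\{\operatorname{dist}(x/t,S)>\epsilon\}\big)\le e^{-ct}.\tag{9}$$

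**Proof:** Write $r_1=\log a-\chi(s)$ and $r_0=\log a-\Psi(s)$.

*Growth along the target.* By Lemma 1 and the ergodic theorem, $t^{-1}\log w_t(X_t)$ converges almost surely to a variable of mean $\log b-\chi(b+\frac12)$. The Borel–Cantelli lemma gives $t^{-1}\log|\hat w_t|\to0$. By Lemma 2, $t^{-1}\log|Z_t^b|$ therefore has the same limit.

Restart this argument at time $j$, with $\hat w_j$ in place of $w_0$. It shows that the limit is a function of $\iota_{j+1},\iota_{j+2},\dots$ for every $j$. By Kolmogorov's zero–one law, the limit is constant. Hence (1) and Lemma 2 give
$$\log Z_k^a(X_k)\le kr_1+o(k)\quad\text{almost surely.}\tag{10}$$

*Lower bound.* We have $(\pi_t,x)/t\to1/b$ in $L^1$, since $(\pi_t,x)=E[X_t\mid Y_{1:t}]$. By (1) and Jensen's inequality, $|Z_t^a|\ge(a/b)^t|Z_t^b|e^{\theta(\pi_t,x)}$. This gives the lower rate $r_1$.

Also $Z_t^a\ge Z_t^\circ$, and $Z_t^\circ(x')\ge Z_t^\circ(x)R_t^\circ(x,x')/a$. Take $x=t\Psi'(s)$ and integrate over $x'\in(x,x+1)$. Theorem 2(b) gives the lower rate $r_0$.

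*Upper bound in pure noise.* Use Theorem 2(a) with $\kappa<s$. As in (6), $Z_k^\circ\le G_1f_k$. Thus
$$|Z_k^\circ|\le\frac{a^k}{G_2\cdots G_k}\int_0^\infty\frac{f_k(x)}{f_k(0)}dx,$$
and the integral has the law of $2/\gamma_{2(s-\kappa)}$. Given $\epsilon>0$, choose $\kappa$ close to $s$ and then $\rho>0$ small. The Cauchy–Schwarz inequality gives
$$E|Z_k^\circ|^\rho\le Ca^{\rho k}\left(\frac{\Gamma(\kappa-2\rho)}{\Gamma(\kappa)}\right)^{k/2}\le Ce^{\rho k(r_0+\epsilon)} .$$
The variable $N_{k,t}=|\delta_{X_{k-1}}R_k^\circ\cdots R_t^\circ|$ has the law of $|Z_{t-k+1}^\circ|$. By Markov's inequality and a union bound, w.h.p.,
$$\log N_{k,t}\le(t-k+1)r_0+2\epsilon t\quad\text{for all }1\le k\le t.\tag{11}$$

*Last contact.* We use the last-contact decomposition familiar from pinning models. Say that a path *touches* the target at step $k$ if $x_{k-1}<X_k$ and $x_k>X_{k-1}$. At any other step, its weight under $R_k^a$ equals its weight under $R_k^\circ$. At a touching step,
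$$R_k^a(x,x')=R_k^a(x,X_k)\frac{R_k^a(X_{k-1},x')}{R_k^a(X_{k-1},X_k)}\le R_k^a(x,X_k)\frac{R_k^\circ(X_{k-1},x')}{R_k^\circ(X_{k-1},X_k)} .$$
The inequality holds because the interval in the denominator contains the whole streak. Splitting paths by their last touch gives
$$|Z_t^a|\le N_{1,t}+\sum_{k=1}^t\frac{Z_k^a(X_k)\,N_{k,t}}{R_k^\circ(X_{k-1},X_k)} .$$
The logarithms of the denominators are i.i.d. and integrable, so they are uniformly $o(t)$ for $k\le t$. Now (10) and (11) give the upper rate $\max(r_0,r_1)$. This proves (8).

*Concentration.* For $h<a$, (1) and (8) give
$$t^{-1}\log(\pi_t^{b,a},e^{hx})\to\Lambda(a-h)-\Lambda(a).$$
The one-sided derivatives of the limit at $h=0$ are the endpoints of $S$. Chernoff's bound, with a small $h$ of each sign, gives (9). $\square$

**Proof of Theorem 3(iii):** By (1), (2) and (8),
$$K_t/t\to\Lambda(a)-\Lambda(b)-\theta/b=\chi(s)-\Psi(s).$$
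By (9), $(\pi_t^{b,a},x)/t\to\Psi'(s)$, and so $M_t/t\to v$. $\square$

**Proof of Theorem 3(ii):** We need a lower bound on $\pi_t$ at distances of order $t$ from the target. In this proof, all kernels, $Z_k$ and $f_k$ are taken at rate $b$. Let $w_t^\circ=w_0R_1^\circ\cdots R_t^\circ$.

*Step 1.* We show that, w.h.p.,
$$w_t(x)\le w_t^\circ(x)+t^5Z_t(x)\quad\text{for all }x.\tag{12}$$
Paths that never touch contribute at most $w_t^\circ$ to $w_t$. Consider paths whose last touch is at step $k$, with $x_k=x'>X_{k-1}$. Their continuations have the same weights in $w_t$ and in $Z_t$. Up to step $k$, the ratio of their total weights is
$$\frac{\int_{y<\min(x',X_k)}w_{k-1}(dy)R_k(y,x')}{\int_{y<\min(x',X_k)}Z_{k-1}(dy)R_k(y,x')}\le\frac{w_k(X_k)}{T_kZ_k(X_k)}=\frac{L_k}{T_k}\,\frac{\tilde\pi_k(X_k)}{\pi_k(X_k)},$$
where
$$T_k=\frac{\int_{y\le X_{k-1}}Z_{k-1}(dy)R_k(y,X_k)}{Z_k(X_k)} .$$
For the inequality, note that on $y<x'$ the kernel is a function of $y$ times a function of $x'$. Cancel the second factor. Then enlarge the numerator's range to $y<X_k$ and shrink the denominator's range to $y\le X_{k-1}$.

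We have $T_1=1$. For $k\ge2$, $T_k$ is the continuous conditional distribution function of $X_{k-1}$ given $(Y_{1:k},X_k)$, evaluated at $X_{k-1}$. It is therefore uniform on $(0,1)$. Also $E[\tilde\pi_k(X_k)/\pi_k(X_k)]\le1$, because $X_k$ has law $\pi_k$ given $(w_0,Y_{1:k})$. Thus, w.h.p., for all $k\le t$, this ratio and $1/T_k$ are at most $t^2$, and $L_k\le t$. This proves (12).

*Step 2.* We show that $w_t^\circ$ is negligible in the range we need. For $\kappa\in(b,b+1)$ we have $w_0\le f_0$, and hence $w_t^\circ\le f_t$. By Theorem 2(a), uniformly for $|x|\le Ct$,
$$\log f_t(x)=t(\log b-\Psi(\kappa))+(\kappa-b-\tfrac12)x+o_P(t).$$
Put $z=\tau vt$. The growth rate of $w_t(X_t)$ found in Lemma 3 gives, uniformly for $\tau\in[0,1]$,
$$\frac1t\log\frac{e^{\theta z}w_t^\circ(X_t+z)}{w_t(X_t)}\le\chi(\kappa)-\Psi(\kappa)+(\kappa-s)\tau v+o_P(1).\tag{13}$$
Here $s=b$ and $v>0$, or $s=b+1$ and $v<0$. In both cases $(\kappa-s)v>0$. The deterministic part of (13) equals
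$$-(\kappa-s)v(1-\tau)+O((\kappa-s)^2).$$
For any $\tau_0<1$, a choice of $\kappa$ close to $s$ makes it uniformly negative on $[0,\tau_0]$.

*Step 3.* Since $|\theta|=1/2$ and $v$ has the sign of $\theta$, Lemma 1 shows that
$$\beta_t(\tau)=(|v|t)^{-1/2}\log\big[e^{\theta\tau vt}\,\hat w_t(\tau vt)\big],\qquad\tau\ge0,$$
is a standard Brownian motion for each $t$. Let $A\subset[0,\infty)$ be a compact interval of positive length. Lemma 2 and Laplace's principle give
$$(|v|t)^{-1/2}\log\big(\mu_t,\ e^{\theta z}1\{z/(vt)\in A\}\big)\le\max_A\beta_t+o_P(1).\tag{14}$$
If $A\subset[0,1)$, then (12) and Step 2 give the reverse inequality as well. Here we use that $w_t(X_t)/|Z_t|=L_t/|\hat w_t|$ has a tight logarithm.

Cover $[0,1+1/m]$ by the cells $[j/m,(j+1)/m]$, $0\le j\le m$. The region $\tau<0$ contributes at most $1$ to $(\mu_t,e^{\theta z})$. By (9), the region $\tau>1+1/m$ contributes a vanishing share.

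Consider the event that $\beta_t$ has a unique maximizer on $[0,1+1/m]$, lying inside a cell with $j\le m-2$. Its probability does not depend on $t$ and tends to one as $m\to\infty$. On this event, the maximum exceeds both zero and the maxima on the other cells by a positive gap whose law does not depend on $t$. By (14) and its reverse, that cell carries $\nu_t$-mass $1-o_P(1)$.

Let $t\to\infty$ and then $m\to\infty$. Use (9) to control first moments, and note that $(\mu_t,z)=O_P(1)$. We obtain
$$\frac{K_t}{\sqrt{|v|t}}-\max_{[0,1]}\beta_t\to0,\qquad\frac{M_t}{vt}-\operatorname*{arg\,max}_{[0,1]}\beta_t\to0$$
in probability, which proves (ii).

Finally, $d\nu_t/d\mu_t=\exp\{\theta(z-(\mu_t,z))-K_t\}$. In cases (ii) and (iii), $K_t\to\infty$ in probability while $\mu_t$ is tight. Hence $\|\mu_t-\nu_t\|\to2$. $\square$

**Proof of Corollary 3:** Part (iii) is (8). For the other parts, Stirling's formula gives
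$$-\log p_t^0(x)=\lambda x-t-(t-1)\log(\lambda x/t)+O(\log t),\tag{15}$$
where the last term does not depend on $x$.

We first control the logarithm near zero. By (1) and Jensen's inequality, for $r\ge0$,
$$\pi_t^{b,a}\{x<e^{-r}\}\le A_te^{-r/2},\qquad A_t=e^{|\theta|(1+(\pi_t,x))}\,(\pi_t,x^{-1/2}).$$
Integrating this tail gives
$$(\pi_t^{b,a},\log^2x)\le C(1+\log^+A_t)^2+(\pi_t^{b,a},x).\tag{16}$$
The first term has expectation $O(t^2)$, since $EX_t^2=O(t^2)$ and $EX_t^{-1/2}=O(1)$. Part (ii) now follows from (9), (15), (16) and the Cauchy–Schwarz inequality.

For part (i), draw $\xi$ from $\pi_t^{b,a}$ and put $z=\xi-X_t$. By (7),
$$P(|z|>r)\le E\min\{1,H_t^2e^{-\delta r}\}\le Ce^{-cr}.$$
Since $\pi_t$ is the conditional law of $X_t$, we have $Ez=EM_t$ and
$$Ee_t=\lambda Ez-(t-1)E\log(\xi/X_t).$$
The event $\{X_t\ge t/(2b),\ |z|\le t/(4b)\}$ fails with exponentially small probability. By (16) and the Cauchy–Schwarz inequality, its complement contributes $o(1)$. On the event,
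$$(t-1)\log(\xi/X_t)=(t-1)z/X_t+O(z^2/t),$$
and $(t-1)/X_t$ is bounded and tends to $b$. Hence $Ee_t=(\lambda-b)EM_t+o(1)$, and Theorem 3(i) applies. $\square$

**Proof of Proposition 1:** Let $|Z_t^a|$ and $|Z_t^b|$ be the two likelihoods relative to pure noise. The incorrect posterior is again an exponential tilt of the correct one, so (2) gives
$$EK_t=tD(q^b\|q^a)+E\log|Z_t^a|-E\log|Z_t^b| .$$
By convexity of relative entropy, $E\log|Z_t^b|\le tD(\psi_1\|\psi_0)$. The log likelihood ratio of every pixel has mean at least $-D(\psi_0\|\psi_1)$. Jensen's inequality over paths therefore gives $E\log|Z_t^a|\ge-tD(\psi_0\|\psi_1)$. $\square$
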